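\documentclass[onecolumn,pre]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\half}{\tfrac12}
\newcommand{\defn}{\textit}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tTr}{\operatorname{\widetilde{Tr}}}
\newcommand{\Det}{\operatorname{Det}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Message passing and the spectra of weighted directed networks with short loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Message passing gives the eigenvalue density of a large undirected network built from motifs, provided the motifs are joined in a locally tree-like pattern. We extend this result to directed networks, whose eigenvalues are complex. For every finite network with arbitrary complex weights, we show that the logarithmic potential computed by message passing lies between the true potential and its maximum under small relative changes of the weights, up to an explicit error set by the loops of the factor graph. For sparse networks with locally tree-like factor graphs, this recovers the undirected result and proves that message passing is asymptotically exact whenever the edge weights are independent and satisfy a uniform anticoncentration condition. The structure of the network need not be random. For sparse networks whose factor graphs have girth $g\to\infty$, random relative perturbations of the weights of size $e^{-o(g)}$ suffice. An example shows that size $e^{-cg}$ does not, and that the method can fail on unweighted directed networks.
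\end{abstract}

\maketitle

\section{Introduction}
A directed network of $n$ nodes is described by an $n\times n$ adjacency matrix $A$ whose element $A_{uv}$ is the weight of the edge from $v$ to $u$. The eigenvalues of this matrix are in general complex. They determine the growth rates and frequencies of linear dynamics on the network, and their distribution has been widely studied in models of neural and ecological systems~\cite{MNR19}.

For undirected networks the distribution can often be found by message passing~\cite{RCKT08}. Newman~\cite{Newman19} showed how to do this when the network contains short loops, provided that the loops lie within motifs and the factor graph of nodes and motifs is locally tree-like. Later work gave approximations for overlapping loops~\cite{CN19} and applications to heterogeneous clustering~\cite{PPM24}. In the undirected case, exactness on large locally tree-like structures is well understood, because the spectral density is determined by local neighborhoods~\cite{BL10,Bordenave25}.

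Message passing equations are also known for directed networks~\cite{RP09}, including networks made of short directed loops~\cite{MNB11,BMN12,ARS19}. Justifying them is much harder, because the density is no longer a local property. Removing one edge from a directed ring moves all of its eigenvalues from the unit circle to the origin. The difficulty lies in the very small singular values of $z-A$~\cite{BC12}, and the rigorous treatments we know of use either a particular random ensemble or noise added to every matrix element. Bordenave, Caputo, and Chafa\"i~\cite{BCC11} treated independent heavy-tailed elements, and Sah, Sahasrabudhe, and Sawhney~\cite{SSS23} treated the directed Erd\H{o}s--R\'enyi graph of constant mean degree. Adhikari and Dembo~\cite{AD23} reduced the case of random regular directed graphs to a bound on the least singular value. Additive noise is used in Refs.~\cite{Sniady02,GWZ14}, but it turns the network into a complete graph.

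Here we prove a two-sided inequality, Theorem~\ref{th:main}, for the message passing solution on any finite directed network. It implies that on sparse networks with locally tree-like factor graphs the method can fail only if the characteristic polynomial is exponentially sensitive to small relative changes in the weights. Undirected networks of bounded mean weighted degree do not have this sensitivity, so the result of Ref.~\cite{Newman19} for sparse networks is a special case. Neither do networks with independent, sufficiently spread-out weights, and for these Theorem~\ref{th:random} gives an explicit error bound. To our knowledge this is new even when all motifs are single edges. We also find how little randomness is enough. Our results do not settle the case of random directed networks with all weights exactly equal to one.

\section{Directed networks containing short loops}
\label{sec:networks}
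We use the construction of Ref.~\cite{Newman19}, with directions and weights added. A \defn{motif} $\sigma$ is a nonempty set of nodes together with some directed edges among them. Each edge $e$ has a complex weight $w_e$, and a reciprocated link counts as two edges. Writing $A_\sigma$ for the weighted adjacency matrix of a motif, the network has adjacency matrix $A=\sum_\sigma A_\sigma$. An isolated node is regarded as a motif without edges, so that every node belongs to some motif.

The \defn{factor graph} has a vertex for each node and each motif, with a link, which we call an \defn{incidence}, for each pair $(u,\sigma)$ with $u\in\sigma$. Let $m\ge n$ be the number of incidences, and choose $q\ge1$ so that the network has at most $qm$ edges.

Given an integer $r\ge2$, call a motif \defn{exceptional} if the part of the factor graph within distance $r$ of it contains a loop. Let $b_r$ be the number of incidences belonging to exceptional motifs. Our errors will be expressed in terms of
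\begin{equation}
\cE = \frac{4m}{r} + b_r\ln r .
\end{equation}
If the factor graph has girth $g\ge6$, we may take $r=g/2-1$ and $b_r=0$. A sequence of networks is \defn{sparse} if $m/n$ and $q$ are bounded. Its factor graphs are \defn{locally tree-like} if $b_r/m\to0$ for each fixed $r$. Loops inside motifs are unrestricted.

We will also need the universal covering tree of the factor graph (one tree for each component). Placing a copy of $A_\sigma$ on every copy of $\sigma$ in this tree defines a bounded operator $\tilde A$. More generally, a tilde will denote the lift of a matrix to the tree. Lifted operators are \defn{periodic}, meaning that they commute with the covering transformations. For a periodic operator, $\tTr$ denotes the sum of diagonal elements over one copy of each index. It is a positive trace, invariant under cyclic permutation of factors.

\section{Message passing}
We first give the equations and state how accurate they are. The proof of the main inequality then occupies Sections~\ref{sec:factor} to~\ref{sec:finish}.

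\subsection{Spectral density}
The spectral density is the probability measure $\rho$ that puts mass $1/n$ at each eigenvalue of $A$. It can be recovered from the \defn{potential}
\begin{equation}
V(z)=\ln|\det(z-A)|,
\end{equation}
since for any smooth compactly supported function $f$ on the complex plane
\begin{equation}
\int f\,d\rho=\frac{1}{2\pi n}\int V(z)\,\nabla^2 f(z)\,d^2z .
\label{eq:green}
\end{equation}

On the tree the corresponding object is the Fuglede--Kadison determinant. For a bounded periodic operator $M$ it is defined by
\begin{equation}
\ln\Det M=\lim_{\eta\to0}\half\tTr\ln(\eta^2+M^\dagger M)\in[-\infty,\infty).
\end{equation}
It is multiplicative and satisfies $\ln\Det e^{M}=\operatorname{Re}\tTr M$~\cite{FK52}. For the lift of a matrix that is block diagonal over the vertices of the factor graph, it equals the modulus of the ordinary determinant. We write
\begin{equation}
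U_\eta(z)=\half\tTr\ln\bigl[\eta^2+(z-\tilde A)^\dagger(z-\tilde A)\bigr],
\qquad U(z)=\ln\Det(z-\tilde A).
\label{eq:U}
\end{equation}
By a theorem of Brown~\cite{Brown86}, $U$ is subharmonic and locally integrable, and $\tilde\rho=\nabla^2U/(2\pi n)$ is a probability measure. Thus Eq.~\eqref{eq:green} also holds with $\tilde\rho$ and $U$ in place of $\rho$ and $V$. When $\tilde A$ is Hermitian, $\tilde\rho$ is its usual density of states.

\subsection{Message passing equations}
The measure $\tilde\rho$ is what message passing computes. Following Refs.~\cite{RP09,BMN12}, we give each node two components, and define a matrix $Z$ and a Hermitian matrix $H^\sigma$ for each motif by
\begin{equation}
Z=\begin{pmatrix}\ii\eta&z\\ \bar z&\ii\eta\end{pmatrix},\qquad
H^\sigma_{uv}=\begin{pmatrix}0&(A_\sigma)_{uv}\\ \overline{(A_\sigma)_{vu}}&0\end{pmatrix},
\end{equation}
with $\eta>0$. The messages are $2\times2$ matrices satisfying
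\begin{align}
g_{\sigma u}&=\Bigl(Z-\sum_{\tau\ni u,\ \tau\ne\sigma}\mu_{u\tau}\Bigr)^{-1},
\label{eq:mp1}\\
\mu_{u\sigma}&=H^\sigma_{uu}+H^\sigma_{uI}
\Bigl(\bigoplus_{v\in I}g_{\sigma v}^{-1}-H^\sigma_{II}\Bigr)^{-1}H^\sigma_{Iu},
\qquad I=\sigma\setminus\{u\}.
\label{eq:mp2}
\end{align}
With $z$ and $A_\sigma$ in place of $Z$ and $H^\sigma$ these are the equations of Ref.~\cite{Newman19}, the sum over walks in a motif being written as a matrix inverse as in Ref.~\cite{CN19}.

Iterating from $\mu=0$ amounts to block Gaussian elimination on larger and larger truncations of the covering tree. Each truncated operator is $\ii\eta$ plus a Hermitian operator, so all the inverses exist. The truncations are uniformly bounded and converge strongly, and hence so do their inverses. It follows that $G_u=(Z-\sum_{\sigma\ni u}\mu_{u\sigma})^{-1}$ converges to the block at a copy of $u$ of
\[
\begin{pmatrix}\ii\eta&z-\tilde A\\ (z-\tilde A)^\dagger&\ii\eta\end{pmatrix}^{-1}.
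\]
Its lower left elements satisfy $\sum_u(G_u)_{21}=2\,\partial U_\eta/\partial z$. Since $U_\eta$ decreases to $U$, we have, in the sense of distributions,
\begin{equation}
\tilde\rho=\lim_{\eta\to0}\frac{1}{\pi n}\frac{\partial}{\partial\bar z}\sum_u(G_u)_{21}.
\label{eq:mprho}
\end{equation}
The limit is taken with the network held fixed.

\subsection{Accuracy of the solution}
Let $V_s(z)\ge V(z)$ be the largest value of $\ln|\det(z-A')|$ over networks $A'$ with the same motifs and edges as $A$ and complex weights satisfying $|w_e'-w_e|\le s|w_e|$.

\begin{theorem}
\label{th:main}
For any finite network as in Section~\ref{sec:networks}, any integer $r\ge2$, any $0<s\le1/r$, and any complex $z$,
\begin{equation}
V(z)-\cE\ \le\ U(z)\ \le\ V_s(z)+4\cE\ln(6/s).
\label{eq:main}
\end{equation}
\end{theorem}

In particular, when $z$ is not an eigenvalue,
\begin{equation}
|V-U|\le (V_s-V)+4\cE\ln(6/s).
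\label{eq:abs}
\end{equation}
Call a sequence of networks \defn{stable} if $\lim_{s\to0}\limsup_{n\to\infty}n^{-1}\int(V_s-V)\,d^2z=0$ on every bounded region. Put $s=1/r$ in Eq.~\eqref{eq:abs}, and let $n\to\infty$ and then $r\to\infty$. By Eq.~\eqref{eq:green}, every sparse, stable sequence with locally tree-like factor graphs has $\int f\,d\rho-\int f\,d\tilde\rho\to0$ for all smooth compactly supported $f$. This is what we mean when we say that message passing is asymptotically exact.

For random weights the term $V_s-V$ can be bounded directly.

\begin{theorem}
\label{th:random}
Fix the motifs and edges. Suppose that the weights are independent, have no atoms, and satisfy
\begin{equation}
\E\,\Bigl|\frac{w_e}{w_e-c}\Bigr|^{1/2}\le\kappa
\qquad\text{for all edges $e$ and all complex $c$.}
\label{eq:kappa}
\end{equation}
Let $\rho$ and $\tilde\rho$ be computed from the same sample of weights. Then for every integer $r\ge2$ and smooth compactly supported $f$,
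\begin{equation}
\E\,\Bigl|\int f\,d\rho-\int f\,d\tilde\rho\,\Bigr|
\le\frac{4\cE}{\pi n}\ln(3\kappa qr)\int|\nabla^2f|\,d^2z .
\label{eq:random}
\end{equation}
For a sparse sequence the error therefore tends to zero if $\kappa$ is bounded and the factor graphs are locally tree-like, or if the factor graphs have girth $g\to\infty$ and $\ln\kappa=o(g)$.
\end{theorem}

Condition~\eqref{eq:kappa} is unchanged when a weight is multiplied by a nonzero constant, so different edges may have arbitrarily different scales. It holds with an absolute constant for centered real Gaussians of any positive variance. For any $a_e\ne0$ it holds with $\kappa=O(\epsilon^{-1/2})$ if $w_e/a_e$ is uniform on $[1-\epsilon,1+\epsilon]$ with $\epsilon\le1$, or if $w_e/a_e=e^{\ii\theta}$ with $\theta$ uniform on $[-\epsilon,\epsilon]$ and $\epsilon\le\pi$. Indeed, in both cases $|w_e/a_e|\le2$, and $w_e/a_e$ falls in any disk of radius $y$ with probability $O(y/\epsilon)$.

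We deduce Theorem~\ref{th:random} from Theorem~\ref{th:main} by taking fractional moments, an idea from localization theory~\cite{AM93}. Fix $z\ne0$. Then $P=\det(z-A)$ is a nonzero polynomial of degree at most one in each weight, and nonzero polynomials in the weights are almost surely nonzero. For a set of edges $J$, write $w^J=\prod_{e\in J}w_e$ and $\partial_J=\prod_{e\in J}\partial/\partial w_e$. Taylor expansion gives
\begin{equation}
e^{V_s-V}\le\sum_J s^{|J|}\,\bigl|w^J\partial_JP/P\bigr| .
\label{eq:taylor}
\end{equation}
Suppose $J=\{e_1,\dots,e_k\}$ and $\partial_JP\not\equiv0$. Put $P_0=P$ and $P_j=\partial P_{j-1}/\partial w_{e_j}$. Then $P_{j-1}=(w_{e_j}-c_j)P_j$, where $c_j$ does not depend on $w_{e_1},\dots,w_{e_j}$, and so
\[
\frac{w^J\partial_JP}{P}=\prod_{j=1}^k\frac{w_{e_j}}{w_{e_j}-c_j}.
\]
Averaging over $w_{e_1}$, then $w_{e_2}$, and so on gives $\E|w^J\partial_JP/P|^{1/2}\le\kappa^{|J|}$. The square root is subadditive, so Eq.~\eqref{eq:taylor} yields $\E\,e^{(V_s-V)/2}\le(1+\kappa\sqrt s)^{qm}$, and Jensen's inequality gives $\E(V_s-V)\le2qm\kappa\sqrt s$.

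Taking $c=0$ shows that $\kappa\ge1$, so we may choose $s=(\kappa qr)^{-2}$. Equation~\eqref{eq:abs} then gives
\[
\E|V-U|\le\frac{2m}{r}+4\cE\ln(6\kappa^2q^2r^2)\le8\cE\ln(3\kappa qr),
\]
and Eq.~\eqref{eq:random} follows from Eq.~\eqref{eq:green}.

\subsection{Regularizing the determinant}
\label{sec:factor}
We now begin the proof of Theorem~\ref{th:main}. The uniform regularization in Eq.~\eqref{eq:U} barely distinguishes a long directed ring from a path. We will use one that can be adjusted at each incidence, and then minimize over the adjustments.

Attach a pair of variables $(a_i,j_i)$ to each incidence $i$. Define a $2m\times m$ matrix $X$ that sends a vector $\psi$, indexed by incidences, to the pairs
\begin{equation}
a_{u\sigma}=\psi_{u\sigma},\qquad
j_{u\sigma}=\sum_{v\in\sigma}(A_\sigma)_{uv}\psi_{v\sigma}.
\label{eq:X}
\end{equation}
Define an $m\times2m$ matrix $Y^\dagger$ that, at a node with incidences $i_1,\dots,i_k$, returns the $k$ numbers
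\begin{equation}
za_{i_1}-\sum_{l=1}^kj_{i_l},\qquad a_{i_2}-a_{i_1},\quad\dots,\quad a_{i_k}-a_{i_1}.
\end{equation}
Both $X$ and $Y$ have full column rank. The matrix $X$ has one block for each motif and $Y$ has one for each node.

Let $N=Y^\dagger X$. At each node change variables to $\psi_{i_1}$ and the differences $\psi_{i_l}-\psi_{i_1}$, a transformation of determinant one. This turns $N$ into
\[
\begin{pmatrix}z-A&*\\0&1\end{pmatrix}
=\begin{pmatrix}1&*\\0&1\end{pmatrix}\begin{pmatrix}z-A&0\\0&1\end{pmatrix}.
\]
The same factorization holds on the tree, where the first factor is the exponential of an operator of trace zero. Hence
\begin{equation}
\ln|\det N|=V,\qquad\ln\Det\tilde N=U.
\label{eq:detN}
\end{equation}

Now let $h$ be a positive definite block-diagonal matrix with one $2\times2$ block per incidence, and put
\begin{equation}
S=X^\dagger hX,\quad S'=Y^\dagger h^{-1}Y,\quad
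X_h=h^{1/2}XS^{-1/2},\quad Y_h=h^{-1/2}YS'^{-1/2}.
\end{equation}
The matrices $S$ and $S'$ are block diagonal over motifs and nodes respectively. Since $X_h$ and $Y_h$ are isometries,
\begin{equation}
K=Y_h^\dagger X_h=S'^{-1/2}NS^{-1/2}
\end{equation}
has norm at most one, and for the same reason so does $\tilde K$. The rows of $K$ are grouped by node and its columns by motif, and the block $K_{u\sigma}$ vanishes unless $u\in\sigma$. For $\alpha\ge0$ define
\begin{equation}
\Phi(\alpha,h)=\half\bigl[\ln\det S+\ln\det S'+\Tr\ln(\alpha+K^\dagger K)\bigr],
\qquad\phi(\alpha)=\inf_h\Phi(\alpha,h).
\end{equation}
Define $\tilde\Phi$ and $\tilde\phi$ in the same way, with $\tTr\ln(\alpha+\tilde K^\dagger\tilde K)$ as the last term. All four functions are nondecreasing in $\alpha$. By Eq.~\eqref{eq:detN} and multiplicativity, $\Phi(0,h)=V$ and $\tilde\Phi(0,h)=U$ for every $h$.

\subsection{Counting closed walks}
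Our first step compares the network with the tree. We show that for all $\alpha\ge0$
\begin{equation}
\phi(\alpha)\le\tilde\phi(\alpha+4/r^2)+b_r\ln r,\qquad
\tilde\phi(\alpha)\le\phi(\alpha+4/r^2)+b_r\ln r.
\label{eq:local}
\end{equation}

Let $T_r$ be the Chebyshev polynomial of degree $r$ and let $\beta=1/(r^2-1)$. For $0\le y\le1$ set
\begin{equation}
p(y)=\ln(y+\alpha+\beta)+\int_{\alpha+\beta}^\infty\frac{T_r(1-2y)}{(y+x)\,T_r(1+2x)}\,dx .
\label{eq:p}
\end{equation}
This is a polynomial of degree less than $r$, because it is the pointwise limit as $L\to\infty$ of
\[
\ln L-\int_{\alpha+\beta}^L\frac{1-T_r(1-2y)/T_r(1+2x)}{y+x}\,dx,
\]
and the numerator here vanishes at $y=-x$. The substitution $1+2x=\cosh\theta$ gives
\[
\int_0^\infty\frac{dx}{T_r(1+2x)}\le\int_0^\infty e^{-r\theta}\sinh\theta\,d\theta=\beta .
\]
Since $|T_r(1-2y)|\le1$, the integral in Eq.~\eqref{eq:p} is at most $\xi=\beta/(y+\alpha+\beta)\le1$ in modulus. Using $\ln(1-\xi)\le-\xi$, $\xi\le\ln(1+2\xi)$, and $3\beta\le4/r^2$, we obtain
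\begin{equation}
\ln(y+\alpha)\le p(y)\le\ln(y+\alpha+4/r^2)\qquad(0\le y\le1).
\label{eq:sandwich}
\end{equation}

A diagonal element of $(K^\dagger K)^k$ at motif $\sigma$ is a sum over closed walks of length $2k$ from $\sigma$ in the factor graph. The corresponding element of $(\tilde K^\dagger\tilde K)^k$ is the same sum restricted to walks whose lifts are closed. If $\sigma$ is not exceptional and $k<r$, every such walk lies within a tree and the two sums agree. The diagonal elements of $p(K^\dagger K)$ and $p(\tilde K^\dagger\tilde K)$ at $\sigma$ are therefore equal. By Eq.~\eqref{eq:sandwich},
\[
\bigl[\ln(\alpha+K^\dagger K)\bigr]_{ii}\le\bigl[\ln(\alpha+4/r^2+\tilde K^\dagger\tilde K)\bigr]_{ii}
\]
for each incidence $i$ of $\sigma$. For the other $b_r$ incidences the left side exceeds the right by at most $\ln[(1+\alpha)/(\alpha+4/r^2)]\le2\ln r$. Summing over $i$ and taking the infimum over $h$ proves the first inequality in Eq.~\eqref{eq:local}. Exchanging $K$ and $\tilde K$ proves the second.

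\subsection{Removing the regularization on the tree}
Next we show that, whatever the weights,
\begin{equation}
\tilde\phi(\alpha)\le U+2m\sqrt\alpha .
\label{eq:tree}
\end{equation}
The idea is that a minimizing $h$ balances the left and right singular vectors against each other, as in the theory of Kempf and Ness~\cite{KN79} and in operator scaling~\cite{Gurvits04}. On a tree this balance leaves room for very few small singular values. All operators in this subsection act on the tree, and we omit their tildes.

For fixed $\alpha,\alpha'>0$ the difference $\tilde\Phi(\alpha,h)-\tilde\Phi(\alpha',h)$ is bounded uniformly in $h$. So either $\tilde\phi=-\infty$ for all $\alpha>0$, and there is nothing to prove, or it is finite for all $\alpha>0$. Assume the latter, fix $\alpha>0$, and define
\begin{equation}
R=\Bigl(\frac{\alpha}{\alpha+K^\dagger K}\Bigr)^{1/2},\quad
R'=\Bigl(\frac{\alpha}{\alpha+KK^\dagger}\Bigr)^{1/2},\quad
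Q=X_hR^2X_h^\dagger,\quad Q'=Y_hR'^2Y_h^\dagger .
\end{equation}
Let $Q_i$ and $Q_i'$ be the $2\times2$ diagonal blocks of $Q$ and $Q'$ at a copy of incidence $i$. Their eigenvalues lie in $[0,1]$.

Vary $h$ along the curve $h^{1/2}e^{t\zeta}h^{1/2}$, where $\zeta$ is Hermitian with blocks $\zeta_i$. At $t=0$,
\[
\dot S=S^{1/2}X_h^\dagger\zeta X_hS^{1/2},\qquad
\dot S'=-S'^{1/2}Y_h^\dagger\zeta Y_hS'^{1/2}.
\]
By multiplicativity $2\tilde\Phi=\tTr\ln S'+\tTr\ln(\alpha S+N^\dagger S'^{-1}N)$, and hence
\begin{align}
2\frac{d\tilde\Phi}{dt}
&=-\tTr(Y_h^\dagger\zeta Y_h)+\tTr\bigl[(\alpha+K^\dagger K)^{-1}
(\alpha X_h^\dagger\zeta X_h+K^\dagger Y_h^\dagger\zeta Y_hK)\bigr]\nonumber\\
&=\sum_i\Tr\bigl[\zeta_i(Q_i-Q_i')\bigr],
\end{align}
where we have used $K(\alpha+K^\dagger K)^{-1}K^\dagger=1-R'^2$. The matrices $h$ form a complete Riemannian manifold under the metric $\sum_i\Tr\zeta_i^2$. By Ekeland's principle~\cite{Ekeland74}, a smooth function bounded below on such a manifold has a minimizing sequence along which its gradient tends to zero. We choose such a sequence, so that $Q_i-Q_i'\to0$ for all $i$.

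Now we use the absence of loops. Take one copy of $i=(u,\sigma)$ and let $E_i$ project onto its two variables. Removing this copy cuts its tree in two. Let $\chi$ multiply by $+\half$ at all vertices on the side of $u$ and by $-\half$ at all others. The only block of $K$ that crosses the cut is $K_{u\sigma}$, so
\begin{equation}
Y_h^\dagger E_iX_h=\chi K-K\chi .
\end{equation}
Both $KR$ and $R'K$ have norm at most $\sqrt\alpha$, while $R$ and $R'$ have norm at most one. The operator $D=R'Y_h^\dagger E_iX_hR$ therefore has norm at most $\sqrt\alpha$. It also has rank at most two, and thus
\begin{equation}
\Tr(Q_iQ_i')=\Tr(D^\dagger D)\le2\alpha .
\end{equation}
Along our sequence, then, $(\Tr Q_i)^2\le2\Tr Q_i^2\le4\alpha+o(1)$, and
\begin{equation}
\tTr R^2=\sum_i\Tr Q_i\le2m\sqrt\alpha+o(1).
\end{equation}

For $\lambda>1$ we have
\[
\tilde\Phi(\lambda^2\alpha,h)-\tilde\Phi(\alpha,h)
=\half\tTr\ln\bigl[1+(\lambda^2-1)R^2\bigr]\le\half(\lambda^2-1)\tTr R^2,
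\]
which in the limit gives $\tilde\phi(\lambda^2\alpha)\le\tilde\phi(\alpha)+(\lambda^2-1)m\sqrt\alpha$. This holds for every $\alpha>0$. Applying it at $\lambda^{-2}\alpha,\dots,\lambda^{-2k}\alpha$ and summing,
\[
\tilde\phi(\alpha)\le\tilde\Phi(\lambda^{-2k}\alpha,1)+(\lambda+1)m\sqrt\alpha .
\]
The first term tends to $U$ as $k\to\infty$. Letting $\lambda\to1$ afterward proves Eq.~\eqref{eq:tree}.

\subsection{Removing the regularization on the network}
On the network itself, cancellations between long loops can make the determinant far smaller than its regularized value. We show that a small change of the weights always restores it. Precisely, if $z$ is not an eigenvalue, $\alpha>0$, and $0<t\le\frac13$, then
\begin{equation}
\phi(\alpha)\le V_{3t}+mt+m\alpha/t^2 .
\label{eq:network}
\end{equation}

Let $\Pi=XN^{-1}Y^\dagger$, a $2m\times2m$ matrix. The identity $\det(1+BC)=\det(1+CB)$ gives
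\begin{equation}
e^{2\Phi(\alpha,h)-2V}=\det\bigl[1+\alpha(K^\dagger K)^{-1}\bigr]
=\frac{\det(h+\alpha\Pi^\dagger h\Pi)}{\det h}.
\label{eq:Pi}
\end{equation}
For an upper bound we may restrict $h$ to be diagonal. We claim that
\begin{equation}
\inf_{h\text{ diagonal}}\frac{\det(h+\alpha\Pi^\dagger h\Pi)}{\det h}
\le\Bigl(1+\frac{\alpha}{t^2}\Bigr)^{2m}\sum_Jt^{2|J|}\,|\det\Pi_{JJ}|^2,
\label{eq:capacity}
\end{equation}
where $J$ runs over subsets of $\{1,\dots,2m\}$. The proof adapts Gurvits's induction for the capacity of a polynomial~\cite{Gurvits08}. A related induction over pairs of variables was used by Anari and Oveis Gharan~\cite{AO17}.

For diagonal matrices of variables $x$ and $y$, the Cauchy--Binet formula gives
\begin{equation}
p_0(x,y):=\det(y+\Pi^\dagger x\Pi)=\sum_{|I|=|J|}x^Iy^{J^c}\,|\det\Pi_{IJ}|^2 .
\label{eq:CB}
\end{equation}
This polynomial has nonnegative coefficients and degree at most one in each variable. It also has the \defn{half-plane property}: it does not vanish when all variables have positive imaginary part, since the matrix then has positive definite imaginary part. Unless the result is identically zero, this property is preserved by positive rescaling of variables, identification of variables, differentiation, and substitution of real values~\cite[Lemma~2.4]{Wagner11}. It therefore passes to the polynomials
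\[
p_k=\frac{d}{d\xi}\,p_{k-1}\big|_{x_k=t^2\xi,\ y_k=\xi}\quad\text{evaluated at }\xi=0,
\qquad k=1,\dots,2m.
\]
Step $k$ keeps the monomials containing exactly one of $x_k$ and $y_k$. So $p_{2m}$ is the sum on the right of Eq.~\eqref{eq:capacity}. This sum is at least one, so no $p_k$ vanishes identically.

Fix the variables of index greater than $k$ at positive values and write
\[
p_{k-1}=c_0+c_1x_k+c_2y_k+c_3x_ky_k,\qquad p_k=c_2+t^2c_1 .
\]
We must have $c_0c_3\le c_1c_2$. Otherwise the zero $y_k=-(c_0+c_1x_k)/(c_2+c_3x_k)$ would lie in the upper half-plane whenever $x_k$ did. Consequently
\[
\inf_{\xi>0}\frac{p_{k-1}|_{x_k=\alpha\xi,\ y_k=\xi}}{\xi}
=c_2+\alpha c_1+2\sqrt{\alpha c_0c_3}
\le\bigl(\sqrt{c_2}+\sqrt{\alpha c_1}\bigr)^2
\le\Bigl(1+\frac{\alpha}{t^2}\Bigr)p_k ,
\]
the last step by the Cauchy--Schwarz inequality. The numbers $C_k=\inf_h p_k(\alpha h,h)/\prod_{l>k}h_l$ thus satisfy $C_{k-1}\le(1+\alpha/t^2)C_k$. Iterating proves Eq.~\eqref{eq:capacity}.

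It remains to interpret the sum. Let $\omega$ be a diagonal matrix whose $2m$ entries are independently $\pm t$ with equal probability. Expanding in principal minors,
\begin{equation}
e^{2V}\sum_Jt^{2|J|}|\det\Pi_{JJ}|^2=e^{2V}\,\E|\det(1+\omega\Pi)|^2
=\E\bigl|\det[Y^\dagger(1+\omega)X]\bigr|^2 .
\label{eq:omega}
\end{equation}
Write $\omega_i$ and $\omega_i'$ for the entries that multiply $a_i$ and $j_i$. By Eq.~\eqref{eq:X}, $(1+\omega)X=X'\operatorname{diag}(1+\omega_i)$, where $X'$ is built from the motif matrices
\[
(A'_\sigma)_{uv}=\frac{1+\omega'_{u\sigma}}{1+\omega_{v\sigma}}\,(A_\sigma)_{uv}.
\]
The relative change in each weight is at most $2t/(1-t)\le3t$. Applying Eq.~\eqref{eq:detN} to $A'$, we see that Eq.~\eqref{eq:omega} is at most $(1+t)^{2m}e^{2V_{3t}}$. Together with Eqs.~\eqref{eq:Pi} and~\eqref{eq:capacity}, this proves Eq.~\eqref{eq:network}.

\subsection{Combining the estimates}
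\label{sec:finish}
Put $\alpha_1=4/r^2$. Equations~\eqref{eq:local} and~\eqref{eq:tree} give
\[
V=\phi(0)\le\tilde\phi(\alpha_1)+b_r\ln r\le U+\cE,
\]
which is the first inequality of Theorem~\ref{th:main}.

For the second, suppose to begin with that $z$ is not an eigenvalue, so that $V$, $U$, and $\phi$ are finite. We claim that $\phi$ is a convex function of $\ln\alpha$. Any two choices of $h$ can be written as $B^\dagger B$ and $B^\dagger e^{\Lambda}B$, with $B$ block diagonal and $\Lambda$ real and diagonal. Along the path $h=B^\dagger e^{\xi\Lambda}B$ joining them, the expansion used in Eq.~\eqref{eq:CB} turns Eq.~\eqref{eq:Pi} into
\[
e^{2\Phi-2V}=\sum_{|I|=|J|}\alpha^{|I|}e^{\xi(\Lambda_I-\Lambda_J)}\,\bigl|\det(B\Pi B^{-1})_{IJ}\bigr|^2,
\qquad\Lambda_I=\sum_{l\in I}\Lambda_{ll}.
\]
The logarithm of such a sum is jointly convex in $\ln\alpha$ and $\xi$. Taking the infimum over both endpoints proves the claim.

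Equations~\eqref{eq:local} and~\eqref{eq:tree} also give
\[
\phi(\alpha_1)\ge U-b_r\ln r,\qquad
\phi(3\alpha_1)\le\tilde\phi(4\alpha_1)+b_r\ln r\le U+\frac{8m}{r}+b_r\ln r .
\]
So $\phi$ rises by at most $2\cE$ while $\ln\alpha$ rises by $\ln3>1$. By convexity its slope is at most $2\cE$ everywhere below $\alpha_1$, and
\begin{equation}
U\le\phi(\alpha)+b_r\ln r+2\cE\ln(\alpha_1/\alpha)\qquad(0<\alpha\le\alpha_1).
\end{equation}
Now apply Eq.~\eqref{eq:network} with $t=s/3$ and $\alpha=t^2/r$. Since $s\le1/r$, we have $mt+m\alpha/t^2\le4m/r$, and so
\[
U\le V_s+\cE+2\cE\ln\frac{36}{rs^2}\le V_s+4\cE\ln(6/s),
\]
where the last step uses $2\ln r\ge1$.

Finally, if $z$ is an eigenvalue, then $U(z)$ is at most its average over small circles about $z$, because $U$ is subharmonic. Since $e^{V_s}$ is continuous, the inequality extends to $z$. This completes the proof of Theorem~\ref{th:main}.

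\section{Examples}
\subsection{Undirected networks}
Suppose every $A_\sigma$ is Hermitian, and let $\bar w=n^{-1}\sum_e|w_e|$ be the mean weighted degree. A perturbation $A'-A$ allowed in the definition of $V_s$ has trace norm at most $sn\bar w$, and $\|(z-A)^{-1}\|\le1/|\operatorname{Im}z|$. For any $n\times n$ matrix $B$ with trace norm $\|B\|_1$ we have $|\det(1+B)|\le(1+\|B\|_1/n)^n$. Hence
\begin{equation}
\frac{V_s-V}{n}\le\ln\Bigl(1+\frac{s\bar w}{|\operatorname{Im}z|}\Bigr).
\end{equation}
The integral of the right side over a bounded region tends to zero with $s$, so undirected networks with bounded $\bar w$ are stable. Theorem~\ref{th:main} thus contains the result of Ref.~\cite{Newman19} for sparse networks, with no randomness in the weights and no bound on individual degrees.

\subsection{Regular graphs}
\label{sec:regular}
Consider networks in which every node has $d$ incoming and $d$ outgoing single edges, each a two-node motif, and belongs to $k$ cyclically directed triangles. We fix $d$ and $k$ and take any sequence of such networks with locally tree-like factor graphs. With unit weights, $\tilde A$ is the adjacency operator of the Cayley graph of the free product of $d$ copies of $\mathbb Z$ and $k$ copies of $\mathbb Z_3$. The message passing density is then a measure $\rho_{d,k}$ that does not depend on the network. The case $d=0$ was studied by the cavity method in Ref.~\cite{MNB11}.

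For $k=0$ and $d\ge2$ this measure is the oriented Kesten--McKay law~\cite{HL00}, with density
\begin{equation}
\rho_{d,0}(z)=\frac{d^2(d-1)}{\pi(d^2-|z|^2)^2},\qquad|z|\le\sqrt d .
\label{eq:okm}
\end{equation}
Give each edge an independent phase, uniform on $[-\epsilon,\epsilon]$ with $0<\epsilon\le\pi$. On a tree of single directed edges the phases can be removed by a diagonal unitary transformation, which leaves the diagonal elements in Eq.~\eqref{eq:U} unchanged. So $\tilde\rho$ is still given by Eq.~\eqref{eq:okm}, and by Theorem~\ref{th:random} the true density converges to it in probability. This holds for every locally tree-like sequence of $d$-regular directed graphs and every fixed $\epsilon$.

For $k>0$, phases around a triangle cannot be removed, but we can recover $\rho_{d,k}$ in the limit of weak noise. Take independent weights $1+\epsilon e^{\ii\theta}$ with $\theta$ uniform on the circle. We claim that for every smooth compactly supported $f$
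\begin{equation}
\lim_{\epsilon\to0}\limsup_{n\to\infty}\ \E\,\Bigl|\int f\,d\rho-\int f\,d\rho_{d,k}\Bigr|=0 .
\label{eq:regular}
\end{equation}
Condition~\eqref{eq:kappa} holds for each $\epsilon$, so by Theorem~\ref{th:random} it is enough to prove this with $\tilde\rho$ in place of $\rho$.

Let $u$ and $u_\eta$ be the values of $U/n$ and $U_\eta/n$ at unit weights. They do not depend on $n$. If $M$ depends affinely on a complex parameter $\xi$, with $\partial_\xi M=C$, then $F=\tTr\ln(\eta^2+M^\dagger M)$ satisfies
\[
\partial_\xi F=\tTr\bigl[(\eta^2+M^\dagger M)^{-1}M^\dagger C\bigr],\qquad
\partial_{\bar\xi}\partial_\xi F=\eta^2\,\tTr\bigl[(\eta^2+M^\dagger M)^{-1}C^\dagger(\eta^2+MM^\dagger)^{-1}C\bigr]\ge0 .
\]
The noise has operator norm at most $(d+k)\epsilon$, so the first formula gives $U/n\le u_\eta+(d+k)\epsilon/(2\eta)$. The second shows that $U_\eta$ is subharmonic in each weight. Hence $\E U_\eta/n\ge u_\eta$, and letting $\eta\to0$ gives $\E U/n\ge u$. Together these bounds imply, wherever $u$ is finite, that
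\[
\E|U/n-u|\le2(u_\eta-u)+(d+k)\epsilon/\eta .
\]
With $\eta=\sqrt\epsilon$, the integral of the right side over any bounded region tends to zero. This proves Eq.~\eqref{eq:regular}.

\subsection{Random graphs}
Theorem~\ref{th:random} can be applied to a random network by conditioning on its structure. For instance, the Poisson edge--triangle networks of Ref.~\cite{Newman19} are sparse and have locally tree-like factor graphs, in probability. Direct or reciprocate their links in any way, and then give the edges independent Gaussian weights with mean zero and arbitrary positive variances. The difference between $\int f\,d\rho$ and the value obtained from Eqs.~\eqref{eq:mp1}--\eqref{eq:mprho} then tends to zero in probability.

When the degrees are bounded, the noise can also decrease with $n$. Take a uniformly random $d$-regular directed graph without self-loops or repeated edges, with $d\ge2$ fixed. A given motif is exceptional with probability $O(C^r/n)$, where $C$ depends on $d$, as one sees by exploring its neighborhood in the configuration model. Choosing $r$ to be a small multiple of $\ln n$ makes the mean of $\cE/n$ of order $1/\ln n$. So Eq.~\eqref{eq:okm} is the limiting density for random phases of size $\epsilon=n^{-o(1)}$.

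\subsection{The amount of randomness needed}
Take two nodes and, for each of the four ordered pairs of them, run a directed path of $L$ edges from the first to the second. Two of these paths are closed, and the four have disjoint interiors. With single edges as motifs, this network is sparse, has $n=4L-2$ nodes, and has a factor graph of girth $g=2L$. Eliminating the interior nodes gives
\begin{equation}
\det(z-A)=z^{2L-2}\det(z^L-W),
\end{equation}
where $W$ is the $2\times2$ matrix of products of the weights along the paths.

As in Section~\ref{sec:regular}, $\tilde\rho$ is the same for all weights of modulus one. To find it, choose independent phases uniform on the whole circle. Then $W$ is almost surely invertible, with a distribution that does not depend on $L$. So $2L$ eigenvalues approach the unit circle as $L\to\infty$, and the rest are zero. By Theorem~\ref{th:random}, half the mass of $\tilde\rho$ approaches the unit circle.

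With unit weights, however, $W$ has eigenvalues $2$ and $0$, and only a quarter of the mass of $\rho$ approaches the circle. Message passing therefore fails on this unweighted network, although its girth diverges.

It also fails for any phases bounded by $\epsilon=e^{-cg}$, with $c>0$ fixed. In that case $W$ has one eigenvalue near $2$ and another of modulus $O(L\epsilon)$, whose $L$th roots have modulus at most $e^{-2c}+o(1)$. Again only a quarter of the mass approaches the circle. Since phases uniform on $[-\epsilon,\epsilon]$ have $\kappa=O(\epsilon^{-1/2})$, the condition $\ln\kappa=o(g)$ in Theorem~\ref{th:random} cannot be relaxed to $\ln\kappa\le cg$ for any $c>0$.

\section{Conclusions}
We have extended the message passing calculation of spectra from undirected networks built of motifs to directed ones. Our main inequality holds for every finite network and every choice of weights. For sparse networks with locally tree-like factor graphs, it shows that the method is asymptotically exact whenever the potential is stable under small relative changes of the weights, and it gives an explicit error for independent weights satisfying condition~\eqref{eq:kappa}. For sparse networks whose factor graphs have large girth $g$, noise of size $e^{-o(g)}$ always suffices and noise of size $e^{-cg}$ need not.

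Several questions remain outside our results. We have not shown that unweighted random directed edge--triangle networks are stable, which by Theorem~\ref{th:main} would be enough to justify the method for them. Except in the regular examples, we have compared each network with message passing on that same network, and have not proved convergence to the solution of the ensemble equations used in population dynamics. Finally, our bounds concern the density, and do not locate individual outlying eigenvalues.

\begin{thebibliography}{99}

\bibitem{MNR19}
F.~L. Metz, I.~Neri, and T.~Rogers, Spectral theory of sparse non-Hermitian random matrices. \textit{J. Phys. A} \textbf{52}, 434003 (2019).

\bibitem{RCKT08}
T.~Rogers, I.~P\'erez~Castillo, R.~K\"uhn, and K.~Takeda, Cavity approach to the spectral density of sparse symmetric random matrices. \textit{Phys. Rev. E} \textbf{78}, 031116 (2008).

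\bibitem{Newman19}
M.~E.~J. Newman, Spectra of networks containing short loops. Preprint arXiv:1902.04595 (2019).

\bibitem{CN19}
G.~T. Cantwell and M.~E.~J. Newman, Message passing on networks with loops. \textit{Proc. Natl. Acad. Sci. USA} \textbf{116}, 23398--23403 (2019).

\bibitem{PPM24}
T.~M. Pham, T.~Peron, and F.~L. Metz, Effects of clustering heterogeneity on the spectral density of sparse networks. Preprint arXiv:2404.08152 (2024).

\bibitem{BL10}
C.~Bordenave and M.~Lelarge, Resolvent of large random graphs. \textit{Random Structures and Algorithms} \textbf{37}, 332--352 (2010).

\bibitem{Bordenave25}
C.~Bordenave, Sparse graphs and their Benjamini--Schramm limits: A spectral tour. Preprint arXiv:2510.10299 (2025).

\bibitem{RP09}
T.~Rogers and I.~P\'erez~Castillo, Cavity approach to the spectral density of non-Hermitian sparse matrices. \textit{Phys. Rev. E} \textbf{79}, 012101 (2009).

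\bibitem{MNB11}
F.~L. Metz, I.~Neri, and D.~Boll\'e, Spectra of sparse regular graphs with loops. \textit{Phys. Rev. E} \textbf{84}, 055101 (2011).

\bibitem{BMN12}
D.~Boll\'e, F.~L. Metz, and I.~Neri, On the spectra of large sparse graphs with cycles. Preprint arXiv:1206.1512 (2012).

\bibitem{ARS19}
P.~V. Aceituno, T.~Rogers, and H.~Schomerus, Universal hypotrochoidic law for random matrices with cyclic correlations. \textit{Phys. Rev. E} \textbf{100}, 010302 (2019).

\bibitem{BC12}
C.~Bordenave and D.~Chafa\"i, Around the circular law. \textit{Probability Surveys} \textbf{9}, 1--89 (2012).

\bibitem{BCC11}
C.~Bordenave, P.~Caputo, and D.~Chafa\"i, Spectrum of non-Hermitian heavy tailed random matrices. \textit{Commun. Math. Phys.} \textbf{307}, 513--560 (2011).

\bibitem{SSS23}
A.~Sah, J.~Sahasrabudhe, and M.~Sawhney, The limiting spectral law for sparse iid matrices. Preprint arXiv:2310.17635 (2023).

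\bibitem{AD23}
A.~Adhikari and A.~Dembo, Spectral measure for uniform $d$-regular digraphs. Preprint arXiv:2310.14132 (2023).

\bibitem{Sniady02}
P.~\'Sniady, Random regularization of Brown spectral measure. \textit{J. Funct. Anal.} \textbf{193}, 291--313 (2002).

\bibitem{GWZ14}
A.~Guionnet, P.~M. Wood, and O.~Zeitouni, Convergence of the spectral measure of non-normal matrices. \textit{Proc. Amer. Math. Soc.} \textbf{142}, 667--679 (2014).

\bibitem{FK52}
B.~Fuglede and R.~V. Kadison, Determinant theory in finite factors. \textit{Ann. Math.} \textbf{55}, 520--530 (1952). For general finite von Neumann algebras see U.~Haagerup and H.~Schultz, \textit{Math. Scand.} \textbf{100}, 209--263 (2007).

\bibitem{Brown86}
L.~G. Brown, Lidskii's theorem in the type II case. In \textit{Geometric Methods in Operator Algebras}, pp.~1--35, Longman, Harlow (1986).

\bibitem{AM93}
M.~Aizenman and S.~Molchanov, Localization at large disorder and at extreme energies: An elementary derivation. \textit{Commun. Math. Phys.} \textbf{157}, 245--278 (1993).

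\bibitem{KN79}
G.~Kempf and L.~Ness, The length of vectors in representation spaces. In \textit{Algebraic Geometry}, Lecture Notes in Mathematics \textbf{732}, pp.~233--243, Springer, Berlin (1979).

\bibitem{Gurvits04}
L.~Gurvits, Classical complexity and quantum entanglement. \textit{J. Comput. Syst. Sci.} \textbf{69}, 448--484 (2004).

\bibitem{Ekeland74}
I.~Ekeland, On the variational principle. \textit{J. Math. Anal. Appl.} \textbf{47}, 324--353 (1974).

\bibitem{Gurvits08}
L.~Gurvits, Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all. \textit{Electron. J. Combin.} \textbf{15}, R66 (2008).

\bibitem{AO17}
N.~Anari and S.~Oveis~Gharan, A generalization of permanent inequalities and applications in counting and optimization. In \textit{Proceedings of the 49th ACM Symposium on Theory of Computing}, pp.~384--396 (2017).

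\bibitem{Wagner11}
D.~G. Wagner, Multivariate stable polynomials: Theory and applications. \textit{Bull. Amer. Math. Soc.} \textbf{48}, 53--84 (2011).

\bibitem{HL00}
U.~Haagerup and F.~Larsen, Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras. \textit{J. Funct. Anal.} \textbf{176}, 331--367 (2000).

\end{thebibliography}
\end{document}
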